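\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\newcommand{\gen}{\varepsilon_{\rm gen}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title{Optimal generalization rates for two-layer neural networks
with $k$-wise independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguwi and Privault bound the generalization error of two-layer networks with
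Lipschitz loss by $O(n^{-1/(\din+\dout)})$, where $\din$, $\dout$ are the input
and output dimensions. Their argument only needs the $n$ samples to be pairwise
independent. We show that their rate is optimal for pairwise and for $3$-wise
independent samples, and that it improves under $4$-wise independence. For
$k$-wise independent samples and $\din\geq4$, we prove that the worst-case error
is $n^{-1/2}+k^{-1/2}n^{-1/\din}$ up to logarithmic factors. This holds for
$k\geq\log n$ in general, and for all $k\geq2$ for convex losses with scalar
output. The rate $n^{-1/2}$ therefore requires independence of order
$n^{1-2/\din}$. The lower bounds are attained by two gradient steps on the
sample itself, started from He initialization.
\end{abstract}

\section{Introduction}

Two kinds of generalization bounds are available for two-layer networks with
bounded weights. Rademacher bounds, see e.g.\ \cite{NTS,VSS,MS}, use the
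structure of the network and decay essentially as $n^{-1/2}$. Wasserstein
bounds, such as that of Nguwi and Privault \cite{NP}, use only its Lipschitz
constant, and their exponent deteriorates with the dimension.

\medskip

The two methods also ask different things of the sample. Symmetrization uses
the joint independence of all $n$ points, whereas the Wasserstein estimate rests
on variance computations. Our purpose is to find how far the bound of \cite{NP}
can be improved at each level of independence between these two.

\medskip

Let $Z=(X_i,Y_i)_{1\leq i\leq n}$ be a sample whose points have common
distribution $\rho$ on $\real^{\din}\times\real^{\dout}$. It is called
\emph{$k$-wise independent} if any $k$ of its points are independent. This is a
standard guarantee for data produced by hashing or from a short random seed, and
$k=n$ is the i.i.d.\ case. For a loss function $l$ and a network
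$f(x,v,w)=w^\top\sigma(v^\top x)$ of width $d$, set
\begin{equation}\label{gen}
\gen(n,v,w):=\int l(f(x,v,w),y)\,\rho(dx,dy)
-\frac1n\sum_{i=1}^n l(f(X_i,v,w),Y_i).
\end{equation}
Let $(V(T),W(T))$ be the output of the Stochastic Gradient Method (SGM), run on
data that may depend on $Z$. Proposition~5.1 of \cite{NP} states that
\begin{equation}\label{np}
\E\big[|\gen(n,V(T),W(T))|\big]=O\big(n^{-1/(\din+\dout)}\big)
\end{equation}
when $\din+\dout\geq5$. It is formulated for i.i.d.\ samples, but independence
enters only through a moment bound on the Wasserstein distance between $\rho$
and the empirical measure. Bounds of this type \cite{Dudley,FG} follow from the
variances of cell frequencies, and so hold for $k=2$.

\medskip

For $k=n$ it is known that the exponent in \eqref{np} can be replaced by $1/2$,
up to logarithms, by combining Rademacher bounds with the vector contraction
inequality of \cite{Maurer}; see \cite{SK} for the role of $\dout$ in such
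bounds. Averaging over subsamples of size $k$ then gives the rate $k^{-1/2}$
under $k$-wise independence. To our knowledge, the minimum of $k^{-1/2}$ and
\eqref{np} is the best bound that was available for intermediate $k$.

\medskip

Limited independence is well understood for a single sum: it yields
Chernoff-type inequalities \cite{SSS}, although no fixed $k$ implies the central
limit theorem \cite{BP}. The closest precedent for our lower bounds is
Marsaglia's observation \cite{Marsaglia} that points from a congruential
generator lie on few parallel hyperplanes, so that some ridge function is badly
integrated. The dimension-dependent lower bounds of \cite{WE,CLL} are of a
different nature, as they concern slow optimization and the effect of random
initialization in the kernel regime.

\medskip

In Proposition~\ref{pairwise} we construct a $3$-wise independent sample on which
the SGM satisfies
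$$
\E\big[|\gen(n,V(T),W(T))|\big]\geq c\,n^{-1/(\din+\dout)}.
$$
Hence \eqref{np} is sharp, up to a constant, under the hypothesis that its proof
uses. The order $3$ cannot be raised, since Proposition~\ref{upper} replaces
$\dout$ by $\dout/\lfloor k/2\rfloor$ in the exponent.

\medskip

The input dimension is much harder to remove. In Propositions~\ref{upper} and
\ref{huber} we show that, up to logarithmic factors, the worst-case error is
\begin{equation}\label{rate}
\frac1{\sqrt n}+\frac{1}{\sqrt k\;n^{1/\din}}.
\end{equation}
This holds for $k\geq\log n$, and for every $k\geq2$ if the loss is convex and
the output is scalar, see Corollary~\ref{summary}. Thus the gains from
independence and from the Lipschitz property multiply, and the threshold for the
rate $n^{-1/2}$ is $k\approx n^{1-2/\din}$. The lower bound uses a Huber loss and
two label values. Corollary~\ref{relu} gives a related lower bound on the uniform
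deviation of ReLU networks under the absolute error, the model simulated in
\cite{NP}.

\medskip

These are worst-case results, and the examples depend on $n$. To make the SGM
reach the bad network we modify the derivative of the activation function near
the origin, which the ${\cal C}^1$ assumption of \cite{NP} permits. We make no
claim that training with a standard activation finds this network.

\medskip

Section~\ref{s2} collects the assumptions and two known estimates, and
Section~\ref{s3} proves the upper bounds. Section~\ref{s4} contains the two
constructions shared by the lower bounds, which are applied to $k\leq3$ in
Section~\ref{s5} and to general $k$ in Section~\ref{s6}.

\section{Preliminaries and notation}\label{s2}

We abbreviate $p:=\din$ and $r:=\dout$. The Euclidean and Frobenius norms are
written $|\cdot|$ and $\norm{\cdot}_F$. The columns of $v\in\real^{p\times d}$
are $v_j$ and the rows of $w\in\real^{d\times r}$ are $w_j$, so that
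$f(x,v,w)=\sum_jw_j\sigma(\ip{v_j}{x})$. Positive constants $c$, $C$, and the
meaning of ``$n$ large'', depend only on $p$ and $r$. Throughout, $n\geq3$ and
$2\leq k\leq n$.

\subsubsection*{Limited independence}

For a function $\varphi$ of $(x,y)$, let
$\Delta\varphi:=n^{-1}\sum_{i}\varphi(X_i,Y_i)-\int\varphi\,d\rho$.

\begin{prop}\label{max}
Let $Z$ be $2m$-wise independent, and let ${\cal G}$ be a finite family of
functions with $|\varphi|\leq{\bf 1}_A$ for all $\varphi\in{\cal G}$. Then
$$
\E\Big[\max_{\varphi\in{\cal G}}|\Delta\varphi|\Big]
\leq C|{\cal G}|^{1/(2m)}\bigg(\sqrt{\frac{m\rho(A)}n}+\frac mn\bigg).
$$
\end{prop}

\begin{Proof}
The left-hand side is at most $(\sum_\varphi\E[(\Delta\varphi)^{2m}])^{1/(2m)}$.
As in \cite{SSS}, each of these moments is the same as for an i.i.d.\ sample, for
which it is bounded by integrating Bernstein's inequality.
\end{Proof}

\subsubsection*{Restricted isometries}

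\begin{prop}\label{rip}
{\rm\cite{RV}, \cite[Theorem~12.31]{FR}.}
Let $\psi_1,\ldots,\psi_N$, $N\geq3$, be orthonormal functions on a probability
space, bounded by $\sqrt2$. There is an absolute constant $C_0\geq1$ such that
for $k\leq N$ and $J\geq C_0k\log^4N$, one can find points
$\theta_1,\ldots,\theta_J$ satisfying
$$
\frac12|a|^2\leq\frac1J\sum_{j=1}^J\Big(\sum_{u=1}^Na_u\psi_u(\theta_j)\Big)^2
\leq\frac32|a|^2
$$
for all $a\in\real^N$ with at most $k$ nonzero entries.
\end{prop}

\subsubsection*{SGM dynamics}

Let ${\cal L}_t(v,w)$ be the average of $l(f(x,v,w),y)$ over a batch $Z^{(t)}$,
plus the penalty $\frac\lambda2(\norm v_F^2+\norm w_F^2)$, where $\lambda>0$. The
SGM is the recursion
\begin{align*}
V(t+1)&=V(t)-\eta_V(t)\nabla_v{\cal L}_t(V(t),W(t)),\\
W(t+1)&=W(t)-\eta_W(t)\nabla_w{\cal L}_t(V(t),W(t)).
\end{align*}
The first five conditions below are taken from \cite{NP}.

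\begin{assumption}\label{A}
\mbox{}
\begin{itemize}
\item On the support of $\rho$ we have $|x|\leq1$ and $|y|\leq1$.
\item The loss $l(z,y)$ is ${\cal C}^1$ and $1$-Lipschitz in each argument, and
$l(y,y)=0$ for $|y|\leq1$.
\item The activation $\sigma$ is ${\cal C}^1$ and $1$-Lipschitz, and
$\sigma(0)=0$.
\item We have $\eta_V(t)=\eta(t)\in[0,1/\lambda]$. Either $\eta_W=\eta$, or
$\eta_W=0$ and $W(t)$ is frozen at a deterministic matrix $w$.
\item The entries of $V(0)$, and of $W(0)$ if it is trained, are independent
centered Gaussian variables with respective variances $2/d$ and $2/r$.
\item The sample $Z$ is $k$-wise independent with marginal $\rho$, and is
independent of the initialization. The batches are arbitrary random finite
families of points in the support of $\rho$.
\end{itemize}
\end{assumption}

The gradients of $l(f(x,v,w),y)$ in $v$ and $w$ have norms at most $\norm w_F$
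and $\norm v_F$. As shown in the proof of \cite[Proposition~3.1]{NP}, this gives
pathwise bounds $\norm{V(T)}_F\leq B_V$ and $\norm{W(T)}_F\leq B_W$, where
$$
B_V:=\norm{V(0)}_F+\norm w_F/\lambda,\qquad B_W:=\norm w_F
$$
in the frozen case, and
$$
B_V=B_W:=\big(\norm{V(0)}_F+\norm{W(0)}_F\big)
\prod_{t=0}^{T-1}\big(1+(1-\lambda)\eta(t)\big)
$$
otherwise. We let $\bar R:=\E[B_VB_W]$. In the frozen case
$\bar R\leq\sqrt{2p}\,\norm w_F+\norm w_F^2/\lambda$, whatever the width.

\section{Upper bounds}\label{s3}

Part $a)$ of the next proposition contains \eqref{np} as the case $m=1$. For part
$c)$ we use Maurey's sampling argument \cite{Pisier} to approximate the network
by one with about $k$ neurons. There are few enough of these for a union bound,
and the remainder has a Lipschitz constant of order $k^{-1/2}$.

\begin{prop}\label{upper}
Suppose that Assumption~\ref{A} holds. Let $\gen:=\gen(n,V(T),W(T))$ and
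$\Lambda:=\lceil\log(nd)\rceil$.
\begin{enumerate}[a)]
\item For any integer $1\leq m\leq k/2$ such that $\din+\dout/m\geq3$, we have
$$
\E\big[|\gen|\big]\leq C(1+\bar R)\Big(\frac mn\Big)^{1/(\din+\dout/m)}.
$$
\item If $\din\geq4$, $\dout=1$ and $l(\cdot,y)$ is convex for every $y$, then
$$
\E\big[|\gen|\big]\leq C(1+\bar R)\,n^{-1/\din}.
$$
\item If $\din\geq3$ and $k\geq\log n$, then
$$
\E\big[|\gen|\big]\leq C(1+\bar R)\Lambda^2
\Big(\frac1{\sqrt n}+\frac1{\sqrt k\,n^{1/\din}}\Big).
$$
\end{enumerate}
\end{prop}

\begin{Proof}
We condition on the initialization, set $R:=B_VB_W$, and write $l_f$ for the
function $l(f(x),y)$. It suffices to bound $\E[\sup_f|\Delta l_f|]$, with $R$ in
place of $\bar R$, where $f$ ranges over the networks with $\norm v_F\leq B_V$
and $\norm w_F\leq B_W$. Since $|l(0,y)|\leq1$, we have
$\E[|\Delta l_0|]\leq n^{-1/2}$. In particular we may assume $R>0$.

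Consider the functions $g$ from the unit ball of $\real^p$ to $\real^r$ such that
\begin{equation}\label{lip}
g(0)=0,\qquad |g(x)-g(x')|\leq\alpha\big(|x-x'|+1/n\big).
\end{equation}
For $1\leq2^j\leq n$, divide $[-1,1]^p$ into $N_j:=2^{jp}$ dyadic cubes. On each
cube meeting the ball, let $g_j$ be the value of $g$ at a fixed point, rounded to
the lattice $\alpha2^{-j}\mathbb Z^r$, and let $g_{-1}:=0$. Then
\begin{equation}\label{links}
|g-g_j|+|g_j-g_{j-1}|\leq C\alpha2^{-j}.
\end{equation}
On a cube of level $j$ the pair $(g_j,g_{j-1})$ is constant, and it takes at most
$C2^{jr}$ values as $g$ varies.

\medskip\noindent
$a)$ Every network $g=f$ satisfies \eqref{lip} with $\alpha=R$. Let $D:=p+r/m$,
and let $j_*$ be the largest $j$ with $m2^{jD}\leq n$. By \eqref{links},
\begin{equation}\label{chain}
|\Delta l_f|\leq|\Delta l_0|+CR2^{-j_*}
+\sum_{j=0}^{j_*}\sum_Q\big|\Delta\big({\bf 1}_Q(l_{f_j}-l_{f_{j-1}})\big)\big|,
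\end{equation}
where $Q$ ranges over the cubes of level $j$. Write $\rho(Q)$ for
$\rho(Q\times\real^r)$. We apply Proposition~\ref{max} on each cube, and use
$\sum_Q\sqrt{\rho(Q)}\leq\sqrt{N_j}$ and $mN_j\leq n$. The expected supremum of
the double sum is then at most
$$
CR\sum_{j=0}^{j_*}2^{-j}2^{jr/(2m)}\sqrt{\frac{mN_j}n}
=CR\sqrt{\frac mn}\sum_{j=0}^{j_*}2^{j(D/2-1)}\leq CR2^{-j_*}.
$$
Since $2^{-j_*}\leq2(m/n)^{1/D}$, the claim follows.

\medskip\noindent
$b)$ We use \eqref{chain}, now with the largest $j_*$ such that $N_{j_*}\leq n$.
Fix a cube $Q$ of level $j$ and put $\delta:=R2^{-j}$. Up to sign,
${\bf 1}_Q(l_{f_j}-l_{f_{j-1}})$ is a sum of at most $C$ functions
$\delta\varphi_z$, where
$$
\varphi_z(x,y):={\bf 1}_Q(x)\,\frac{l(z+\delta,y)-l(z,y)}\delta,
\qquad z\in\delta\mathbb Z,\quad |z|\leq CR.
$$
These functions satisfy $|\varphi_z|\leq{\bf 1}_Q$, and are nondecreasing in $z$
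by convexity. Split them into at most $L$ groups, within each of which the
integrals $\int\varphi_z\,d\rho$ differ by at most $2\rho(Q)/L$. Each function
lies between the first and last members of its group. Bounding the maximum over
these $2L$ members by second moments, we get
$$
\E\Big[\max_z|\Delta\varphi_z|\Big]
\leq\frac{2\rho(Q)}L+\sqrt{\frac{2L\rho(Q)}n}.
$$
For $L:=\lceil(n/N_j)^{1/3}\rceil$, the sum over $Q$ is at most
$C(N_j/n)^{1/3}$. As $p\geq4$, we conclude from
$\sum_{j\leq j_*}2^{-j}(N_j/n)^{1/3}\leq C2^{-j_*}\leq Cn^{-1/p}$.

\medskip\noindent
$c)$ If $k<2\Lambda$, take $m=\lfloor k/2\rfloor$ in $a)$. Then
$1/p-1/D\leq C/\log n$, so that
$(m/n)^{1/D}\leq Cmn^{-1/p}\leq C\Lambda^2k^{-1/2}n^{-1/p}$. Assume now that
$k\geq2\Lambda$, and let $M$ be the largest power of two with $2M\Lambda\leq k$.

Call \emph{unit} a function of the form
$$
x\longmapsto\frac{\sigma(\ip ux)}{|u|+B_V/\sqrt d}\;e,
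\qquad u\in\real^p,\ |u|\leq B_V,\quad e\in\real^r,\ |e|\leq1.
$$
Units are $1$-Lipschitz and vanish at $0$. Since
$\sum_j|w_j|(|v_j|+B_V/\sqrt d)\leq2R$, the function $f/(2R)$ is the mean of a
random unit. On the unit ball, a unit is $1$-Lipschitz in $e$ and
$(2\sqrt d/B_V)$-Lipschitz in $u$. Hence the set of units contains an
$n^{-2}$-net ${\cal A}$ for the uniform norm, with $\log|{\cal A}|\leq C\Lambda$.

For $J\leq n$, average $J$ independent copies of the random unit. We apply
Hoeffding's inequality to each coordinate of the increment of this average
between any two points $x,x'$ of an $n^{-2}$-net of the ball. By a union bound,
there is a realization in which every such increment is within
$C\sqrt{\Lambda/J}\,|x-x'|$ of its mean. We replace each unit in this realization
by a nearest element of ${\cal A}$, multiply the average by $2R$, and call the
result $f^J$. The two nets cause errors of at most $CRn^{-2}$. Therefore $f^J$
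belongs to a fixed set of cardinality at most $e^{CJ\Lambda}$, and
$$
f-f^J\ \text{ satisfies \eqref{lip} with }\ \alpha=\alpha_J:=CR\sqrt{\Lambda/J}.
$$

Set $f^{1/2}:=0$. For $J=1,2,4,\ldots,M$, the function $l_{f^J}-l_{f^{J/2}}$ is
bounded by $C\alpha_J$ and ranges over at most $e^{CJ\Lambda}$ possibilities.
Proposition~\ref{max} with $m=J\Lambda$ gives
\begin{equation}\label{coarse}
\E\Big[\sup_f|\Delta(l_{f^M}-l_0)|\Big]
\leq C\sum_J\alpha_J\sqrt{\frac{J\Lambda}n}\leq\frac{CR\Lambda^2}{\sqrt n}.
\end{equation}

It remains to pass from $f^M$ to $f$. Let $g:=f-f^M$, and let $j_*$ be the largest
$j$ with $\Lambda N_j\leq n$. For $j\leq j_*$, group the cubes of level $j$ into
$\lceil N_j/M\rceil$ blocks of at most $M$ cubes. On one block, the function
$l_{f^M+g_j}-l_{f^M+g_{j-1}}$ is bounded by $C\alpha_M2^{-j}$, and ranges over at
most $e^{CM\Lambda}(C2^{jr})^M\leq e^{C'M\Lambda}$ possibilities. We apply
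Proposition~\ref{max} with $m=M\Lambda$ on each block. Since
$m\lceil N_j/M\rceil\leq\Lambda(M+N_j)\leq2n$, summing over blocks and levels
yields
\begin{align*}
\E\Big[\sup_f|\Delta(l_f-l_{f^M})|\Big]
&\leq C\alpha_M\bigg(2^{-j_*}
+\sum_{j=0}^{j_*}2^{-j}\sqrt{\frac{\Lambda(M+N_j)}n}\bigg)\\
&\leq C\alpha_M\bigg(\Big(\frac\Lambda n\Big)^{1/p}+\sqrt{\frac kn}\bigg).
\end{align*}
As $\alpha_M\leq CR\Lambda/\sqrt k$, this and \eqref{coarse} complete the proof.
\end{Proof}

\section{Samples and trajectories}\label{s4}

We first build a sample that is exactly $k$-wise independent and yet correlated
with a hidden parameter. The correction of small Fourier coefficients used here
is due to Alon, Goldreich and Mansour \cite{AGM}.

\begin{prop}\label{plant}
Let $N\geq n$, and let $\rho$ be uniform on $2N$ points $z_{a,+},z_{a,-}$,
$1\leq a\leq N$. Let $\theta$ be a random parameter, and let
$\beta_a(\theta)\in[-1,1]$ satisfy
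\begin{equation}\label{bias}
\sum_{1\leq|I|\leq k}|c_I|\leq1,\qquad\text{where}\quad
c_I:=\E\Big[\prod_{a\in I}\beta_a(\theta)\Big],\quad I\subset\{1,\ldots,N\}.
\end{equation}
Then there is a $k$-wise independent sample $Z$ with marginal $\rho$, defined
jointly with $\theta$, such that for every integrable family $\varphi_\theta$ of
functions,
$$
\E\big[|\Delta\varphi_\theta|\big]\geq\frac1{8N}\bigg|\sum_{a=1}^N
\E\big[\beta_a(\theta)\big(\varphi_\theta(z_{a,+})-\varphi_\theta(z_{a,-})\big)\big]
\bigg|.
$$
\end{prop}

\begin{Proof}
We draw $s\in\{\pm1\}^N$ from the following mixture, whose component is selected
independently of $\theta$.
\begin{itemize}
\item On an event $E$ of probability $1/2$, the $s_a$ are independent given
$\theta$, with means $\beta_a(\theta)$.
\item For each $1\leq|I|\leq k$, with probability $|c_I|/2$, the vector $s$ is
uniform subject to $\prod_{a\in I}s_a=-{\rm sign}(c_I)$.
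\item With the remaining probability, $s$ is uniform.
\end{itemize}
In the component indexed by $I$, the product over any other nonempty set has mean
zero. Hence $\E[\prod_{a\in I}s_a]=c_I/2-c_I/2=0$ for $1\leq|I|\leq k$, which
means that any $k$ coordinates of $s$ are independent uniform signs.

Let $U_1,\ldots,U_n$ be i.i.d.\ uniform on $\{1,\ldots,N\}$, independent of all of
the above. The $i$-th sample point is $z_{U_i,s'_i}$, where $s'_i:=s_{U_i}$ if
$U_i\notin\{U_1,\ldots,U_{i-1}\}$, and $s'_i$ is a fresh uniform sign otherwise.
No coordinate of $s$ is used twice. Thus, given $(U_i)_i$, any $k$ of the $s'_i$
are independent and uniform, and $Z$ is $k$-wise independent with marginal
$\rho$.

Given $U_i$, the first alternative has probability
$\pi_i:=(1-1/N)^{i-1}\geq1-(i-1)/n$. Consequently
$$
\E[{\bf 1}_E\,\Delta\varphi_\theta]
=\frac12\Big(\frac1n\sum_{i=1}^n\pi_i\Big)\frac1{2N}\sum_{a=1}^N
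\E\big[\beta_a(\theta)\big(\varphi_\theta(z_{a,+})-\varphi_\theta(z_{a,-})\big)\big],
$$
and the average of the $\pi_i$ is at least $1/2$.
\end{Proof}

Next we turn a uniform deviation into a generalization error of the SGM. By the
\emph{two-step run} we mean the SGM with frozen output layer and
\begin{equation}\label{run}
\lambda=1,\qquad\eta(t)=\frac1{t+1},\qquad T=2,\qquad Z^{(0)}=Z^{(1)}=Z.
\end{equation}
The first step records the sample in the weights, and the second step reads it.
This idea comes from \cite{AKMSS,AKL,SSK}; here the reading is done by $\sigma'$.

\begin{prop}\label{transfer}
Let $\rho,Z,l,\sigma$ be as in Assumption~\ref{A}, let $\mu\in(0,1)$, and let
$w\in\real^{K\times r}$ with $K\leq n^3$ and $\norm w_F\leq1$. Suppose that
\begin{enumerate}[i)]
\item $\rho$ has finite support $\{(x_a,y_a)\}_a$, with $|x_a|<1$ and
$\ip{x_a}{x_b}>\mu$ for all $a,b$, and the eigenvalues of $\int xx^\top d\rho$
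exceed $2\mu$;
\item for some $g\in\real^r$ we have $\nabla_zl(z,y_a)=-g$ for all $a$ and
$|z|\leq1/n$, and $g_j:=\ip{w_j}g$ satisfies $|g_j|>\mu/\sqrt K$ for all $j$.
\end{enumerate}
Let
$$
S:=\E\Big[\max_{v\in{\cal V}}|\gen(n,v,w)|\Big],\qquad
{\cal V}:=\Big\{v\in\real^{p\times K}:\ \max_j|v_j|\leq\frac{\mu^2}{4\sqrt K}\Big\}.
$$
If $n\geq16p/\mu^6$ and $d\geq n^{12}$, there is an instance of
Assumption~\ref{A} of width $d$, with the same loss and labels and with
$\norm w_F\leq1$, whose two-step run satisfies
$$
\E\big[|\gen(n,V(2),w)|\big]\geq\frac S2-\frac5{\mu^2n}.
$$
It is obtained by perturbing the $x_a$ and $w$ arbitrarily little, appending zero
rows to $w$, and changing $\sigma$ by at most $2/n$ in the uniform norm.
\end{prop}

\begin{Proof}
Let $\nu=(\nu_a)_a$ denote a possible vector of multiplicities of the atoms in the
sample, and put
$$
\bar x_\nu:=\frac1n\sum_a\nu_ax_a,\qquad
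\Sigma_\nu:=\frac1n\sum_a\nu_ax_ax_a^\top.
$$
Consider the expressions $g_j\ip{\bar x_\nu}{x_a}$, indexed by the finitely many
triples $(j,\nu,a)$ with $\nu_a\geq1$. They are distinct as polynomials in the
variables $(g_j)_j$ and $(x_b)_b$: the first factor identifies $j$, the term
$\nu_a|x_a|^2$ identifies $a$, and the coefficients then give $\nu$. By slightly
moving the $x_a$ and shrinking the rows of $w$, we can therefore make their
values distinct. We take this perturbation so small that $i)$ and $ii)$ still
hold and $S$ changes by at most $1/n$.

For each $\nu$, let $v^\nu\in{\cal V}$ maximize $|\gen(n,v,w)|$. Call $\nu$
\emph{good} if the eigenvalues of $\Sigma_\nu$ are at least $\mu$. By pairwise
independence we have $\E[\norm{\Sigma_\nu-\int xx^\top d\rho}_F^2]\leq1/n$, so the
sample is good except with probability $1/(\mu^2n)$.

Let $\delta:=1/(n\sqrt K)$, $\gamma:=\mu\delta/2$ and $t_0:=\mu^3/(2nK)$. Since
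$\mu/\sqrt K<|g_j|\leq1$, the distinct numbers
$t_{j,\nu,a}:=\gamma g_j\ip{\bar x_\nu}{x_a}$ satisfy $t_0<|t_{j,\nu,a}|<\delta$.
We define $\tilde\sigma$ by $\tilde\sigma(0)=0$ and
\begin{gather*}
\tilde\sigma'=\gamma\ \text{ on }[-t_0,t_0],\qquad
\tilde\sigma'=\sigma'\ \text{ outside }(-\delta,\delta),\\
\tilde\sigma'(t_{j,\nu,a})
=\big\langle x_a,\Sigma_\nu^{-1}(2v_j^\nu/g_j-\gamma\bar x_\nu)\big\rangle
\quad\text{for good }\nu,
\end{gather*}
with $\tilde\sigma'$ interpolated linearly in between. As
$|2v^\nu_j/g_j|\leq\mu/2$ and $\gamma\leq\mu/2$, all prescribed values lie in
$[-1,1]$. Thus $\tilde\sigma$ is ${\cal C}^1$ and $1$-Lipschitz, and
$|\tilde\sigma-\sigma|\leq2\delta$. Using $\tilde\sigma$ in place of $\sigma$
changes the network output by at most $2\delta\sqrt K=2/n$, and $\gen$ by at most
$4/n$.

We run the SGM with activation $\tilde\sigma$. The appended neurons do not affect
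the output or the first $K$ columns; they only reduce the variance of the
initialization. The event $E_0:=\{|V_j(0)|\leq t_0,\ j\leq K\}$ is independent of
$Z$, and by Markov's inequality it fails with probability at most
$$
\frac{2pK}{d\,t_0^2}=\frac{8pn^2K^3}{\mu^6d}\leq\frac12.
$$
As long as $|\ip{V_j(t)}{X_i}|\leq\delta$ for all $i$ and $j\leq K$, the outputs
on the sample have norm at most $1/n$, and by $ii)$ the update reads
$$
V_j(t+1)=(1-\eta(t))V_j(t)
+\frac{\eta(t)g_j}n\sum_{i=1}^n\tilde\sigma'(\ip{V_j(t)}{X_i})X_i.
$$
On $E_0$ this gives $V_j(1)=\gamma g_j\bar x_\nu$, so that
$\ip{V_j(1)}{x_a}=t_{j,\nu,a}$ for every sampled atom. If moreover $\nu$ is good,
then
$$
V_j(2)=\frac{\gamma g_j}2\bar x_\nu
+\frac{g_j}2\Big(\frac{2v_j^\nu}{g_j}-\gamma\bar x_\nu\Big)=v_j^\nu,
\qquad j\leq K.
$$
Since $|\gen|\leq4$ on ${\cal V}$, the expected error is at least
$\frac12\big(S-1/n-4/(\mu^2n)-4/n\big)$.
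\end{Proof}

\section{Pairwise independent samples}\label{s5}

In this section we show that the exponent in \eqref{np} is attained. We place the
data so that the loss of a small network oscillates as an arbitrary character of
a lattice of dimension $\din+\dout$.

\begin{prop}\label{pairwise}
Let $\din,\dout\geq1$, let $n$ be large, and let $d\geq n^{12}$. There is an
instance of Assumption~\ref{A} with $k=3$, $l\geq0$ and $\norm w_F\leq1$, whose
two-step run \eqref{run} satisfies
$$
\E\big[|\gen(n,V(2),w)|\big]\geq c\,n^{-1/(\din+\dout)}.
$$
\end{prop}

\begin{Proof}
\emph{Distribution.} Let $q$ be the smallest even integer with $q^{p+r}\geq2n$,
and let ${\cal U}:=\{q,\ldots,2q-1\}^{p+r}$. For $u=(u',u'')\in{\cal U}$, with
$u'\in\mathbb Z^p$ and $u''\in\mathbb Z^r$, set
$$
\hat x_1:=\frac{u'_1}{u''_1},\qquad
\hat y_j:=\frac{u''_j}{q\hat x_1}\quad(1\leq j\leq r),\qquad
\hat x_i:=\frac{u'_i}{q\hat y_1}\quad(2\leq i\leq p).
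$$
Then $\hat x_1\in(1/2,2)$, $\hat y_j\in(1/2,4)$ and $\hat x_i\in(1/4,4)$, and
$(\hat x,\hat y)$ determines $u$. Let $\rho$ be uniform on the points
$$
(x_u,y_u):=\Big(\frac{\hat x}{4\sqrt p},\frac{\hat y}{4\sqrt r}\Big),
\qquad u\in{\cal U}.
$$
We have $|x_u|<1$, $1/8<|y_u|<1$, and any two inputs have inner product greater
than $1/256$. Given $(u'_1,u''_1)$, the variables $\hat x_2,\ldots,\hat x_p$ are
independent with variances at least $1/256$. For a unit vector $b=(b_1,b')$ this
gives $\E[\ip b{\hat x}^2]\geq|b'|^2/256$, while $|\ip b{\hat x}|\geq1/4$ if
$|b'|\leq1/(32\sqrt p)$. Hence condition $i)$ of Proposition~\ref{transfer} holds
for all small $\mu$, uniformly in $q$.

Let $e_1,\ldots,e_r$ be the standard basis of $\real^r$. For
$\theta=(\theta',\theta'')\in[1,2]^{p+r}$ and $\hat x=4\sqrt p\,x$, define
$$
F_\theta(x):=\hat x_1\theta''
+\Big(\theta'_1\hat x_1^2+\sum_{i=2}^p\theta'_i\hat x_i\Big)e_1.
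$$
Then $1/2\leq|F_\theta(x_u)|\leq A:=4\sqrt r+8p$, and the choice of the atoms
gives
\begin{equation}\label{phase}
4q\sqrt r\,\ip{F_\theta(x_u)}{y_u}=\ip\theta u.
\end{equation}

\medskip\noindent
\emph{Loss.} Fix smooth compactly supported functions
$\chi_0,\chi_1:\real^r\to[0,1]$ such that $\chi_0(z)=1$ for $|z|\leq1/8$,
$\chi_0(z)=0$ for $|z|\geq1/4$, $\chi_1(z)=0$ for $|z|\leq1/16$, and
$\chi_1(z)=1$ for $1/8\leq|z|\leq A$. For $\alpha\in(0,1)$, define $l\geq0$ by
$$
l(\alpha z,y):=c_1\alpha\chi_1(y)\bigg(\chi_0(z)\Big(\sqrt r-\sum_{j=1}^rz_j\Big)
+\chi_1(z)\,\frac{1+\cos\big(8\pi q\sqrt r\ip zy\big)}q\bigg).
$$
This loss is $1$-Lipschitz for a constant $c_1>0$ that depends neither on $q$ nor
on $\alpha$. If $\alpha$ is small, $l(z,y)$ vanishes unless $|z|<1/16<|y|$, so
$l(y,y)=0$. For $|z|\leq\alpha/16$ we have $\nabla_zl(z,y_u)=-g$, where
$g:=c_1(1,\ldots,1)$. We now fix $\mu<c_1$ such that $i)$ holds.

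\medskip\noindent
\emph{Network.} Let $\sigma(t):=(t+t^2)/3$ on $[-1,1]$, continued along its
tangents outside. For $|t|\leq1$,
$$
\sigma(t)-\sigma(-t)=2t/3,\qquad\sigma(t)+\sigma(-t)=2t^2/3.
$$
Let $K:=2r+2$, and let the rows of $\sqrt Kw$ be
$e_1,-e_1,\ldots,e_r,-e_r,e_1,e_1$. Then $\norm w_F=1$, and $ii)$ holds once
$n\geq16/\alpha$. Give opposite hidden weights to the two neurons of each
consecutive pair. The first $r$ pairs then produce the linear part of
$\alpha F_\theta$, and the last pair produces its quadratic term, with hidden
weights of norm at most $C\sqrt\alpha$. We fix $\alpha$, depending only on $p$ and
$r$, so small that these weights belong to ${\cal V}$. By \eqref{phase}, the loss
of this network is
$$
\varphi_\theta(x_u,y_u):=l(\alpha F_\theta(x_u),y_u)
=\frac{c_1\alpha}q\big(1+\cos(2\pi\ip\theta u)\big).
$$

\medskip\noindent
\emph{Sample.} Let $\theta$ be uniform on $[1,2]^{p+r}$. Split ${\cal U}$ into
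$N\geq n$ pairs $(u_{a,+},u_{a,-})$, and put
$$
\beta_a(\theta):=\tfrac12\big(\cos(2\pi\ip\theta{u_{a,+}})
-\cos(2\pi\ip\theta{u_{a,-}})\big).
$$
No signed sum of one, two or three distinct elements of ${\cal U}$ is zero, since
all coordinates lie in $[q,2q)$. Therefore $c_I=0$ for $1\leq|I|\leq3$, and
$\E[\beta_a^2]=1/4$. Proposition~\ref{plant} provides a $3$-wise independent
sample with
$$
S\geq\E\big[|\Delta\varphi_\theta|\big]
\geq\frac18\cdot\frac{2c_1\alpha}q\cdot\frac14\geq c\,n^{-1/(p+r)}.
$$
Proposition~\ref{transfer} completes the proof.
\end{Proof}

\section{Higher-order independence}\label{s6}

The preceding construction fails for $k=4$, because a lattice contains
parallelograms. We replace the character by the sine of a Gaussian field of large
variance. Periodic functions of Gaussian linear forms are also used to hide
structure in the continuous learning with errors problem \cite{BRST}.

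\begin{prop}\label{trig}
Let $p\geq1$, $q:=\lceil n^{1/p}\rceil$ and ${\cal U}:=\{q,\ldots,2q-1\}^p$. For
$n$ large and $2\leq k\leq n$, there exist $\theta_1,\ldots,\theta_J\in[0,1]^p$
with $J\leq n^2$, two labels $y_\pm$ with
$c/(\sqrt k\log^3n)\leq y_+<y_-\leq1$, and a $k$-wise independent sample with
uniform marginal on ${\cal U}\times\{y_+,y_-\}$, such that
$$
\E\Big[\max_F\big|\Delta\big(|F(u)-y|\big)\big|\Big]\geq\frac c{\sqrt k\,\log^3n}.
$$
Here $F$ ranges over the sums $F(u)=\sum_{j=1}^Ja_j\sin(2\pi\ip{\theta_j}u)$ with
$\sum_j|a_j|\leq1$.
\end{prop}

\begin{Proof}
Let $N:=q^p$, so that $n\leq N\leq2^pn$. The functions
$\theta\mapsto\sqrt2\sin(2\pi\ip\theta u)$, $u\in{\cal U}$, are orthonormal on
$[0,1]^p$. Take $\theta_1,\ldots,\theta_J$ from Proposition~\ref{rip}, with
$J:=\lceil C_0k\log^4N\rceil$. Let $\xi_1,\ldots,\xi_J$ be independent standard
Gaussian variables, and set
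$$
\tau:=2\sqrt{\log(2N)},\qquad
G(u):=\tau\sqrt{\frac2J}\sum_{j=1}^J\xi_j\sin(2\pi\ip{\theta_j}u),\qquad
\beta_u(\xi):=\sin G(u).
$$
If $I\subset{\cal U}$ and $|I|\leq k$, every signed sum $\sum_{u\in I}\pm G(u)$ has
variance between $\tau^2|I|/2$ and $3\tau^2|I|/2$. Expanding the sines into
exponentials, we find $|c_I|\leq e^{-\tau^2|I|/4}=(2N)^{-|I|}$. Condition
\eqref{bias} follows, since $(1+1/(2N))^N-1<1$.

Put $b:=1/(\tau\sqrt{2J})$, $y_+:=\pi b/2$ and $y_-:=3\pi b/2$. These labels
satisfy the stated bounds for large $n$. We apply Proposition~\ref{plant} to
$z_{u,\pm}:=(u,y_\pm)$ and $\varphi_\xi(u,y):=|bG(u)-y|$, for which
$$
\varphi_\xi(z_{u,+})-\varphi_\xi(z_{u,-})=b\,\psi(G(u)),\qquad
\psi(t):=|t-\pi/2|-|t-3\pi/2|.
$$
We have $|\psi|\leq\pi$ and $\psi'=2\cdot{\bf 1}_{(\pi/2,3\pi/2)}$. Let $\phi$ be
the density of $G(u)$, which is centered Gaussian with variance in
$[\tau^2/2,3\tau^2/2]$. Two integrations by parts give
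$$
\int_\real\sin(t)\psi(t)\phi(t)\,dt
=-2\phi(\pi/2)-2\phi(3\pi/2)-\int_\real\sin(t)\,(2\psi'\phi'+\psi\phi'')(t)\,dt.
$$
The last integral is bounded in absolute value by
$C(\norm{\phi'}_\infty+\norm{\phi''}_{L^1})\leq C/\tau^2$. For large $n$ the
right-hand side is thus at most $-c/\tau$, uniformly in $u$, and we obtain
\begin{equation}\label{gap}
\E\big[|\Delta\varphi_\xi|\big]\geq\frac{cb}{8\tau}
\geq\frac{c'}{\tau^2\sqrt J}.
\end{equation}

Finally, $bG(u)=J^{-1}\sum_j\xi_j\sin(2\pi\ip{\theta_j}u)$ is an admissible sum $F$
unless $\sum_j|\xi_j|>J$. Since $\E[|\xi_1|]<4/5$, Gaussian concentration bounds
the probability of this event by $e^{-J/50}$. We always have
$|\Delta\varphi_\xi|\leq1+J^{-1}\sum_j|\xi_j|$, so by the Cauchy--Schwarz
inequality the event contributes at most $2e^{-J/100}$ to \eqref{gap}. This is
negligible because $\tau^2\leq J$, and we conclude from
$\tau^2\sqrt J\leq C\sqrt k\log^3n$.
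\end{Proof}

Let $H_n$ be the Huber function with threshold $1/n$, equal to $nt^2/2$ for
$|t|\leq1/n$ and to $|t|-1/(2n)$ otherwise.

\begin{prop}\label{huber}
Let $\din\geq3$ and $\dout=1$, let $n$ be large, $2\leq k\leq n$ and
$d\geq n^{12}$. There is an instance of Assumption~\ref{A} with loss
$l(z,y)=H_n(z-y)$, two label values and $\norm w_F\leq1$, whose two-step run
\eqref{run} satisfies
$$
\E\big[|\gen(n,V(2),w)|\big]\geq\frac c{\sqrt k\;n^{1/\din}\log^3n}.
$$
\end{prop}

\begin{Proof}
With the notation of Proposition~\ref{trig}, let
$$
\mu:=\frac1{200p},\quad K:=n^3,\quad w_j:=\frac1{\sqrt K},\quad
h:=\frac{\mu^2}{16\pi pq},\quad\omega:=\frac{\sqrt K}h,\quad
\sigma(t):=\frac{\sin(\omega t)}\omega.
$$
We transport the sample by the map $(u,y)\mapsto(x_u,hy)$, where
$x_u:=u/(2q\sqrt p)$. The inputs have norm less than $1$, their inner products are
at least $1/4$, and their covariance matrix is $(q^2-1)/(48pq^2)$ times the
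identity. This gives $i)$ in Proposition~\ref{transfer}. Since $p\geq3$ and
$k\leq n$, we have $hy_+\geq2/n$ for large $n$, which gives $ii)$ with $g=1$.

The hidden weight $\pm4\pi q\sqrt p\,\theta_j/\omega$ has norm at most
$\mu^2/(4\sqrt K)$, and a neuron with this weight contributes
$\pm(h/K)\sin(2\pi\ip{\theta_j}u)$ to the output at $x_u$. Given an admissible
sum $F$, we assign this weight, with the sign of $a_j$, to $\lfloor K|a_j|\rfloor$
neurons, and set the remaining hidden weights to zero. The resulting
$v\in{\cal V}$ satisfies $|f(x_u,v,w)-hF(u)|\leq J/K\leq1/n$. As
$|H_n(t)-|t||\leq1/(2n)$, Proposition~\ref{trig} yields
$$
S\geq\frac{ch}{\sqrt k\log^3n}-\frac3n.
$$
The first term is at least $cn^{-5/6}/\log^3n$. It therefore absorbs both $3/n$
and the error term of Proposition~\ref{transfer}, which gives the result.
\end{Proof}

The same sample shows that the dimension also affects uniform convergence for the
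ReLU activation.

\begin{corollary}\label{relu}
Let $\din\geq2$, $\dout=1$, $\sigma(t)=\max(t,0)$ and $l(z,y)=|z-y|$. For $n$
large, $2\leq k\leq n$ and $d\geq2^{\din}n$, there is a $k$-wise independent
sample with $|X_i|,|Y_i|\leq1$ such that
$$
\E\bigg[\max_{\norm v_F,\norm w_F\leq1}|\gen(n,v,w)|\bigg]
\geq\frac c{\sqrt k\;n^{2/(\din-1)}\log^3n}.
$$
\end{corollary}

\begin{Proof}
Apply Proposition~\ref{trig} in dimension $p-1$, and take the inputs
$x_u:=(u,q)/(2q\sqrt p)$. Let ${\cal K}\subset\real^{\cal U}$ be the convex hull of
the functions $u\mapsto\pm\sigma(\ip{b}{x_u})$, $|b|\leq1$. This set is compact.
By Carath\'eodory's theorem and the homogeneity of $\sigma$, each of its elements
is a network of width $|{\cal U}|+1\leq d$ with $\norm v_F,\norm w_F\leq1$.

For $t=2\pi\ip{\theta_j}u\in[0,4\pi pq]$, Taylor's formula reads
$$
\sin t=\sigma(t)-\int_0^{4\pi pq}\sigma(t-s)\sin(s)\,ds,
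$$
and $t-s=\ip b{x_u}$ for $b:=2q\sqrt p\,(2\pi\theta_j,-s/q)$, which has norm at
most $Cq$. Hence $hF\in{\cal K}$ for every admissible sum $F$ if $h:=c/q^2$. It
remains to multiply the labels by $h$.
\end{Proof}

We end by comparing the bounds. Let ${\cal E}(n,k)$ be the supremum of
$\E[|\gen(n,V(T),w)|]$ over all $T$ and all instances of Assumption~\ref{A} with
$\lambda=1$, width $d\leq n^{12}$ and a frozen output layer with
$\norm w_F\leq1$. Let ${\cal E}_{\rm cvx}(n,k)$ be the same supremum restricted to
losses that are convex in their first argument.

\begin{corollary}\label{summary}
Let $n$ be large, and let $\Psi(n,k):=n^{-1/2}+k^{-1/2}n^{-1/\din}$.
\begin{enumerate}[a)]
\item If $\din+\dout\geq3$ and $k\in\{2,3\}$, then
$$
c\,n^{-1/(\din+\dout)}\leq{\cal E}(n,k)\leq C\,n^{-1/(\din+\dout)}.
$$
\item If $\din\geq3$ and $\log n\leq k\leq n$, then
$$
\frac{c\,\Psi(n,k)}{\log^3n}\leq{\cal E}(n,k)\leq C\,\Psi(n,k)\log^2n.
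$$
\item If $\din\geq4$ and $\dout=1$, the bounds in $b)$ hold for
${\cal E}_{\rm cvx}(n,k)$ and all $2\leq k\leq n$.
\end{enumerate}
\end{corollary}

\begin{Proof}
Here $\bar R\leq C$ and $\Lambda\leq C\log n$, so the upper bounds follow from
Proposition~\ref{upper}. In $c)$ we use its part $b)$ when $k<\log n$.

The lower bound in $a)$ is Proposition~\ref{pairwise}. In $b)$ and $c)$, the second
term of $\Psi$ comes from Proposition~\ref{huber}, applied to the first output
coordinate. For the first term, take $w=0$, the Huber loss on the first
coordinate, and i.i.d.\ labels uniform on $\{0,e_1\}$.
\end{Proof}

For nonconvex losses and a fixed $k\geq4$, Propositions~\ref{upper} and
\ref{huber} place the optimal exponent between
$1/(\din+\dout/\lfloor k/2\rfloor)$ and $1/\din$ when $\din\geq3$. We have not
determined its exact value, nor the optimal powers of the logarithms in
Corollary~\ref{summary}.

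\end{document}
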